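# One Monitor for Robustness Between Causal Consistency, Prefix Consistency, and Snapshot Isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Databases offer transactions at several levels of consistency, and the weaker levels are cheaper to provide. A program is *robust* between two levels if it has the same traces under both. Beillahi, Bouajjani, and Enea showed that robustness between any two of causal consistency, prefix consistency, and snapshot isolation reduces in polynomial time to reachability under serializability. Their proof uses two different reductions, one of which invokes an earlier theorem on robustness against causal consistency. We give a short proof directly from the axioms of the models. One instrumentation, with one correctness argument, handles all three pairs. As in the original theorem, the data domain is arbitrary and the number of processes may be unbounded.

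## 1 Introduction

Under serializability (SER), transactions appear to run one at a time. This guarantee is expensive, so databases also offer weaker ones. Under causal consistency (CC), a transaction observes a causally closed set of other transactions. Under prefix consistency (PC), this set is a prefix of a global commit order. Under snapshot isolation (SI), in addition, one of any two writers of a variable observes the other. A program designed for a model Y can safely be moved to a weaker model X if the move creates no new traces. The program is then *robust against X relative to Y*.

The main theorem of Beillahi, Bouajjani, and Enea [3] states that robustness between any two of CC, PC, and SI reduces in polynomial time to reachability under SER. Their proof has three cases.

- For CC versus PC, they split every transaction in two and transfer consistency between the two programs. They then apply the reduction for CC versus SER from [4], which rests on a normal form for minimal violations in an operational semantics.
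- For PC versus SI, they classify the dependency cycles allowed by each model, building on [5]. A second instrumentation searches for a cycle without two consecutive read-write dependencies.
- CC versus SI is the conjunction of the other two cases.

In this paper we prove the theorem in one step. Removing the last transaction $t$ from a smallest violation leaves a trace allowed by the stronger model, and such a trace can be executed on a single memory. The values that $t$ reads can be copied from that memory along the way. Whether a model allows $t$ to be put back is then a question about paths in a graph, which is answered by propagating Boolean marks.

The proof needs no normal form for violations, no classification of cycles, and no earlier robustness theorem. It consists of four elementary lemmas, all proved in Appendix A. The plan of examining the last step of a smallest violation comes from work on weak memory [9, 13], which we discuss in Section 6. We also derive the complexity upper bounds and the two structural characterizations of [3]. The lower bounds and the mover-based proof method of [3] are separate results that we do not revisit.

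## 2 Overview

The instrumented program runs each transaction in two atomic steps, a *start* that reads and a *commit* that writes. At any moment it may *probe* a variable, that is, save the current value for the last transaction $t$. A later commit to that variable is one that $t$ misses, and it receives a mark.

Each model forces certain events to come after others, and marks spread along these constraints. If a mark reaches the start of $t$, then $t$ has missed a transaction that the model obliges it to observe. We propagate marks separately for X and for Y, and report an error when only the mark for Y arrives.

**Robustness CC vs PC.** Consider the store buffering program, where brackets delimit transactions:

$$t_1:[x:=1];\ t_2:[r_1:=y]\quad\|\quad t_3:[y:=1];\ t_4:[r_2:=x].$$

Probe $x$, run $t_1,t_2,t_3$, and let $t_4$ be last. The commit of $t_1$ overwrites a probed variable, so it is marked for both models, and $t_2$ inherits both marks. Next, $t_3$ overwrites a value read by $t_2$. Under PC this forces $t_3$ to commit after $t_2$ starts, whereas CC has no such constraint. Only the PC mark passes to $t_3$, and from there to $t_4$. The program is therefore not robust.

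**Robustness PC vs SI.** Consider the lost update program, in which two processes each run $[r:=x;\ x:=r+1]$. Probe $x$, run one transaction, and let the other be last. The first transaction is marked for both models. Only SI obliges the second writer of $x$ to observe the first, so only the SI mark arrives. Again the program is not robust.

## 3 Consistency Models

**Syntax.** We use the programs of [3]. A program $P$ consists of parallel processes, each with its own registers, and a finite set $V$ of shared variables. The data domain is arbitrary. A process executes a sequence of transactions. The body of a transaction is built from reads $r:=x$, tests `assume` $b$, and writes $x:=e$, where $b$ and $e$ are expressions over registers. A body may branch nondeterministically and may loop. Its reads and tests precede its writes.

**Semantics.** A *trace* $\tau$ of $P$ is a finite set of completed transactions with the relations below. It includes a transaction $\mathit{init}$ that writes all initial values. We write $R(t)$ and $W(t)$ for the sets of variables read and written by $t$.

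- The program order $\mathsf{PO}$ puts $\mathit{init}$ first and totally orders the transactions of each process. In this order, and with the values they read and write, they execute an initial part of the code of that process.
- For each $x\in R(t)$ there is exactly one $u\ne t$ with $u\ \mathsf{WR}_x\ t$. It writes $x$, and the reads of $x$ in $t$ return the last value that $u$ writes to $x$.
- $\mathsf{WW}_x$ is a strict total order on the writers of $x$.
- $t\ \mathsf{RW}_x\ u$ holds iff $t\neq u$ and some $v$ satisfies $v\ \mathsf{WR}_x\ t$ and $v\ \mathsf{WW}_x\ u$.

Dropping the index $x$ means taking the union over all variables. We require $\mathsf{PO}\cup\mathsf{WR}\cup\mathsf{WW}$ to be acyclic, which every model below implies anyway.

The models are defined as in [3, 10], by axioms on a strict partial order $\mathsf{CO}$ (causality) and a strict total order $\mathsf{ARB}$ (arbitration):

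- **(A1)** $\mathsf{PO}\cup\mathsf{WR}\subseteq\mathsf{CO}$ and $\mathsf{CO}\cup\mathsf{WW}\subseteq\mathsf{ARB}$.
- **(A2)** If $v\ \mathsf{WR}_x\ t$, then $v$ is the $\mathsf{ARB}$-greatest writer of $x$ among the $\mathsf{CO}$-predecessors of $t$.
- **(A3)** $\mathsf{ARB};\mathsf{CO}\subseteq\mathsf{CO}$, where the semicolon denotes composition.
- **(A4)** $\mathsf{WW}\subseteq\mathsf{CO}$.

A trace is *CC-consistent* if some such orders satisfy (A1)–(A2), *PC-consistent* if some satisfy (A1)–(A3), and *SI-consistent* if some satisfy (A1)–(A4). It is *serializable* if (A1)–(A2) can be satisfied with $\mathsf{CO}=\mathsf{ARB}$.

Given (A1), the order $\mathsf{ARB}$ agrees with $\mathsf{WW}_x$ on the writers of $x$. Hence (A2) is equivalent to:

- **(A2′)** If $t\ \mathsf{RW}\ u$, then $u\ \mathsf{CO}\ t$ does not hold.

An *execution under SER* runs transactions one at a time on a single memory. The *reachability problem under SER* asks whether some such execution reaches a given control location.

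### 3.1 Robustness

**Definition 1.** Let X be weaker than Y. A *violation* is a trace of $P$ that is X-consistent but not Y-consistent. The program $P$ is *robust against X relative to Y* if it has no violation.

## 4 Robustness Against CC or PC Relative to PC or SI

Fix (X, Y) to be one of (CC, PC), (PC, SI), and (CC, SI). We first define the instrumented program $[\![P]\!]$.

It has a shared copy $x'$ of each $x\in V$, and a shared set $F$ of probed variables. For each $M\in\{\mathrm X,\mathrm Y\}$ it has shared sets $\mathit{Rd}_M,\mathit{Wr}_M\subseteq V$ and a shared bit $\mathit{hit}_M$. Each process has local sets $R,W\subseteq V$, a write buffer $\mathit{buf}$, and bits $m_{\mathrm X},m_{\mathrm Y}$. Initially all sets are empty and all bits are false.

For a transaction body $B$, let $B^\circ$ be the code that empties $R$ and $W$ and then runs $B$ with two changes:

- a read $r:=x$ also adds $x$ to $R$;
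- a write $x:=e$ becomes $\mathit{buf}[x]:=e$ and adds $x$ to $W$.

Let $B'$ be $B^\circ$ with every read taking its value from $x'$ in place of $x$.

Each transaction of $P$ is replaced by a nondeterministic choice between two alternatives: run `start`, then `commit`, and continue; or run `last` and stop the process. For each $x\in V$, one extra process runs `probe(x)`. The four blocks are shown in Figure 1.

```
start:
  1  B°
  2  m_M := m_M or (R meets Wr_M) or (M = SI and W meets Wr_M)
  3  if m_M then Rd_M := Rd_M ∪ R

commit:
  4  for each x in W: x := buf[x]
  5  m_M := m_M or (W meets F) or (M ≠ CC and W meets Wr_M ∪ Rd_M)
  6  if m_M then Wr_M := Wr_M ∪ W else Wr_M := Wr_M \ W

last:
  7  B′; assume R = F
  8  m_M := m_M or hit_M or (M = SI and W meets Wr_M)
  9  if m_Y and not m_X then goto error

probe(x):
 10  assume x ∉ F; F := F ∪ {x}; x′ := x
 11  hit_M := hit_M or (x ∈ Wr_M)
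```

**Fig. 1.** The instrumentation. Each block is one transaction, called a *step*. Lines that mention M are executed for M = X and for M = Y. Two sets *meet* if they intersect. As in [3], the instrumentation uses conditionals and register assignments, and it mixes reads and writes within an atomic block.

**Theorem 1.** *Let (X, Y) be (CC, PC), (PC, SI), or (CC, SI). A program $P$ is robust against X relative to Y iff $[\![P]\!]$ cannot reach `error` under SER. The program $[\![P]\!]$ is computable from $P$ in polynomial time.*

**Consistency as a path property.** Give each transaction $u$ of a trace $\tau$ a start event $s_u$ and a commit event $c_u$. The following table defines three graphs $G_{\mathrm{CC}}(\tau)\subseteq G_{\mathrm{PC}}(\tau)\subseteq G_{\mathrm{SI}}(\tau)$ on these events.

| Edge | Condition | Models |
|---|---|---|
| $s_u\to c_u$ | always | CC, PC, SI |
| $c_u\to s_v$ | $u\ \mathsf{PO}\ v$ or $u\ \mathsf{WR}\ v$ | CC, PC, SI |
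| $c_u\to c_v$ | $u\ \mathsf{WW}\ v$ | PC, SI |
| $s_u\to c_v$ | $u\ \mathsf{RW}\ v$ | PC, SI |
| $c_u\to s_v$ | $u\ \mathsf{WW}\ v$ | SI |

An *$M$-witness* for a transaction $t$ is a simple path in $G_M(\tau)$ from $c_u$ to $s_t$, for some $u$ with $t\ \mathsf{RW}\ u$. It shows that $t$ misses a transaction it has to observe. The first lemma is known in substance (see Section 6).

**Lemma 1.** *(a) A trace is CC-consistent iff none of its transactions has a CC-witness. (b) For $M\in\{\mathrm{PC},\mathrm{SI}\}$, a trace $\tau$ is $M$-consistent iff $G_M(\tau)$ is acyclic.*

Call $t\ne\mathit{init}$ *maximal* in $\tau$ if it has no successor in $\mathsf{PO}\cup\mathsf{WR}\cup\mathsf{WW}$. Deleting such a $t$ gives a trace $\tau-t$ of the same program. The graph $G_M(\tau-t)$ is $G_M(\tau)$ without $s_t$ and $c_t$.

**Lemma 2.** *Let $t$ be maximal in $\tau$, and let $M\in\{\mathrm{CC},\mathrm{PC},\mathrm{SI}\}$. If $t$ has an $M$-witness, then $\tau$ is not $M$-consistent. The converse holds if $\tau-t$ is $M$-consistent.*

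**The trace of a run.** A *test run* is an execution of $[\![P]\!]$ under SER that ends with its only `last` step. Let $t$ be the transaction executed by that step. We read the run as a sequence of events and probes, in this order:

1. $s_{\mathit{init}}$ and $c_{\mathit{init}}$;
2. the steps of the run, where the `start` and `commit` steps of $u$ are $s_u$ and $c_u$, and the `last` step is $s_t$;
3. in some fixed order, the events $c_u$ of the transactions $u\ne t$ that have started but not committed (their writes were determined at line 1);
4. $c_t$.

Order the writers of each variable by their commit events. Say that a reader $u$ of $x$ *fetches* $x$ at $s_u$ if $u\ne t$, and at `probe(x)` if $u=t$. By line 7, the probed variables are exactly those of $R(t)$. Let $u$ read $x$ from the last writer of $x$ to commit before the fetch.

These are the values actually read in the run, and $\mathsf{PO}$, $\mathsf{WR}$, and $\mathsf{WW}$ all follow the order of commits. We thus obtain a trace $\tau$ of $P$ in which $t$ is maximal, and we say that the run *produces* $(\tau,t)$. By construction, for $u\ne v$,

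$$u\ \mathsf{RW}_x\ v\iff x\in R(u)\cap W(v)\text{ and }u\text{ fetches }x\text{ before }c_v.\tag{1}$$

An edge is *forward* if its tail precedes its head in the sequence, and a path is forward if all its edges are. The run *respects* $M$ if every edge of $G_M(\tau)$ that does not leave $s_t$ is forward. In such a run every $M$-witness for $t$ is forward, because a simple path ending at $s_t$ uses no edge leaving $s_t$.

The next lemma says which traces arise from test runs.

**Lemma 3.** *(a) Every test run respects PC, and hence CC. (b) Let $t$ be maximal in a trace $\tau$ of $P$, and let $\tau-t$ be Y-consistent. Then some test run produces $(\tau,t)$ and respects Y.*

The last lemma says what the marks compute.

**Lemma 4.** *Let a test run produce $(\tau,t)$, and let $M\in\{\mathrm X,\mathrm Y\}$. At line 9, $m_M$ is true iff $t$ has a forward $M$-witness.*

The instrumentation never enforces SI. In a run that does not respect SI, the marks may overlook an SI-witness, but they never report a false one. This is enough, because SI occurs only as the stronger model.

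**Proof of Theorem 1.** Suppose that $P$ is not robust. Take a violation $\tau$ with as few transactions as possible, and orders $\mathsf{CO},\mathsf{ARB}$ showing that it is X-consistent. Let $t$ be its $\mathsf{ARB}$-greatest transaction. The trace $\{\mathit{init}\}$ is not a violation, so $t\neq\mathit{init}$, and $t$ is maximal by (A1). Restricting the two orders shows that $\tau-t$ is X-consistent. By minimality it is Y-consistent.

By Lemma 2, $t$ has a Y-witness and no X-witness. The Y-witness is forward in the test run given by Lemma 3(b). By Lemma 4, this run arrives at line 9 with $m_{\mathrm Y}$ true and $m_{\mathrm X}$ false, so it reaches `error`.

Conversely, take an execution that ends at `error`. Delete any earlier `last` steps, which write no shared variable and stop their processes. The result is a test run, producing some $(\tau,t)$. Since $m_{\mathrm Y}$ is true, Lemmas 4 and 2 show that $\tau$ is not Y-consistent.

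By Lemma 3(a), all edges of $G_{\mathrm{PC}}(\tau-t)$ are forward. So $\tau-t$ is PC-consistent by Lemma 1, and hence X-consistent, as X is CC or PC. The run also respects X, and $m_{\mathrm X}$ is false, so $t$ has no X-witness by Lemma 4. By Lemma 2, $\tau$ is X-consistent. Thus $\tau$ is a violation.

Finally, represent each set by $|V|$ bits. Each transaction of $P$ contributes two instrumented copies of its body and $O(|V|)$ further instructions. Each probe contributes $O(1)$ instructions. The construction therefore takes polynomial time. ∎

*Remark 1.* The proof uses no bound on the number of processes or transactions, and $[\![P]\!]$ stores no identifiers of either. Theorem 1 therefore also holds when arbitrarily many copies of each process may run and transactions may be repeated.

It also covers the extension in [3] to unbounded tables, where one query accesses a set of locations. In that setting the target program has set-valued variables, and the copies and buffers are maps. The probes are performed by one process that repeatedly chooses a set of unprobed locations and executes lines 10–11 for all of them in one step. In Lemma 3(b), one such step after each commit event suffices. The rest of the proof is unchanged.

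**Corollary 1.** *Fix a finite data domain. For each of the three pairs, robustness is in PSPACE when the processes are listed explicitly. It is in EXPSPACE when arbitrarily many copies of each process may run and the numbers of variables and registers are fixed.*

*Proof.* In the first case, a configuration of $[\![P]\!]$ has polynomial size, so reachability is in NPSPACE = PSPACE. In the second case, there are polynomially many shared valuations and local states. Counting the processes in each local state turns reachability into coverability for a vector addition system of polynomial size. Coverability is decidable in exponential space [14]. ∎

## 5 Characterizing Robustness Using Split Programs and Cycles

The reductions in [3] pass through two characterizations, Theorems 1 and 2 of that paper. Our proof does not use them, but both follow from Lemma 1, as shown in Appendix B.

Let $P_\clubsuit$ be obtained from $P$ by splitting each transaction into two consecutive ones. The first contains its reads and tests, and the second its writes. A *dependency cycle* is a nonempty closed walk whose edges are labeled by $\mathsf{PO}$, $\mathsf{WR}$, $\mathsf{WW}$, or $\mathsf{RW}$.

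**Theorem 2.** *(a) Suppose that the write part of each transaction can always run to its end. Then $P$ is robust against CC relative to PC iff $P_\clubsuit$ is robust against CC relative to SER.*

*(b) $P$ is robust against PC relative to SI iff every dependency cycle in every PC-consistent trace of $P$ has two cyclically consecutive $\mathsf{RW}$ edges.*

Write parts contain no tests, so the hypothesis in (a) excludes only dead ends and loops without an exit. It is implicit in [3], where every read part in a trace is merged with its write part. Our Theorem 1 does not need it.

## 6 Related Work

The reducibility asserted by Theorem 1, the resulting upper bounds, and Theorem 2 are due to Beillahi, Bouajjani, and Enea [3]. Our contribution is the instrumentation of Figure 1 and its proof. The same authors treat robustness relative to SER in [2, 4].

The closest argument is that of Lahav and Margalit [13] for release/acquire memory. They consider a sequentially consistent execution followed by one weak access, an idea that goes back to the borderline executions of Burckhardt and Musuvathi [9]. They track a weak and a strong reachability relation, and report a violation when only the strong one holds. We borrow this plan. Recently, Kobus Conrado, Spengler, Atig, and Pavlogiannis [12] proved a PSPACE bound for all prefix-closed memory models definable in Kleene algebra with tests. Their proof, for finite-state programs, uses witnesses of bounded pathwidth and automata over a graph algebra.

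These works concern individual memory accesses, and their stronger model is sequential consistency. Here the last step reads many variables at once, and the stronger model is itself weak. The probes handle the first difference. Forward paths between start and commit events handle the second.

Lemma 1 restates known facts in a common form. For CC, see the forbidden patterns of [8] and Lemma 2 of [3]. For SI, see Adya [1] and Cerone and Gotsman [11]. Simulating PC by separating the reads of a transaction from its writes appears in Biswas and Enea [6] and in [3]. Following a dependency path with flags on variables and processes is a technique used in [7, 2, 3], and auxiliary copies of the shared variables are used in [2] to hold delayed writes.

## A Proofs for Section 4

**Proof of Lemma 1.** (a) The graph $G_{\mathrm{CC}}$ has a path from $c_u$ to $s_t$ iff $u\ (\mathsf{PO}\cup\mathsf{WR})^+\ t$. By (A1), $\mathsf{CO}$ must contain this relation, so a witness contradicts (A2′). If there is no witness, take $\mathsf{CO}=(\mathsf{PO}\cup\mathsf{WR})^+$, and let $\mathsf{ARB}$ be any total order extending $\mathsf{PO}\cup\mathsf{WR}\cup\mathsf{WW}$. Then (A1) and (A2′) hold.

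(b) A total order $<$ on the events, with $s_u<c_u$ for all $u$, defines two relations:

$$u\ \mathsf{ARB}\ v\iff c_u<c_v,\qquad\quad u\ \mathsf{CO}\ v\iff c_u<s_v.$$

They satisfy $\mathsf{CO}\subseteq\mathsf{ARB}$ and (A3), so $\mathsf{CO}$ is a strict partial order.

Every pair of orders with these two properties arises in this way. Indeed, list the commit events in $\mathsf{ARB}$ order. By (A3), the $\mathsf{CO}$-predecessors of $v$ form a prefix of this list, and the prefix excludes $c_v$. Insert $s_v$ between that prefix and the remaining commits.

Under this correspondence, the rest of (A1), together with (A2′), says exactly that $<$ contains the edges in rows 2–4 of the table. Axiom (A4) says that it contains those in row 5. So $\tau$ is $M$-consistent iff $G_M(\tau)$ has a topological order. ∎

**Proof of Lemma 2.** Let $M=\mathrm{CC}$. No edge of $G_{\mathrm{CC}}(\tau)$ leaves $\{s_t,c_t\}$, so a witness for any other transaction is already a witness in $\tau-t$. Both claims follow from Lemma 1(a).

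Let $M\neq\mathrm{CC}$. A witness for $t$, closed by the edge $s_t\to c_u$, is a cycle. Conversely, suppose that $G_M(\tau-t)$ is acyclic and $G_M(\tau)$ has a simple cycle. Since $c_t$ has no outgoing edge, the cycle avoids $c_t$ and passes through $s_t$. It leaves $s_t$ by an edge $s_t\to c_u$ with $t\ \mathsf{RW}\ u$, and the rest of it is a witness for $t$. Both claims follow from Lemma 1(b). ∎

**Proof of Lemma 3.** (a) The edges in rows 1–3 of the table are forward by construction. Those in row 4 that do not leave $s_t$ are forward by (1).

(b) By Lemma 1, $G_{\mathrm Y}(\tau-t)$ has a topological order, which begins with the events of $\mathit{init}$. Execute the other events in this order as `start` and `commit` steps.

By row 3, the writers of each $x$ commit in $\mathsf{WW}_x$ order. Suppose that $v\ \mathsf{WR}_x\ u$ in $\tau-t$. Then $c_v$ precedes $s_u$ by row 2. Every later writer $w$ of $x$ commits after $s_u$, by row 4 if $w\ne u$ and by row 1 if $w=u$. So $v$ is the last writer of $x$ to commit before $s_u$. By induction along the order, each transaction reads the same values as in $\tau$ and can execute as it does in $\tau$.

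For each $x\in R(t)$, insert `probe(x)` just after the commit event of the transaction from which $t$ reads $x$. Finish by executing $t$ as a `last` step. Since $t$ is maximal, this test run produces $(\tau,t)$. The edges of $G_{\mathrm Y}(\tau-t)$ are forward by the choice of order. Every other edge that does not leave $s_t$ goes from an event of $\tau-t$ to $s_t$ or $c_t$, and is forward as well. ∎

**Proof of Lemma 4.** Call $c_u$ a *source* if $t\ \mathsf{RW}\ u$. By (1), a `commit` step is a source iff $W$ meets $F$ when the step is executed. Call an event *marked* if a forward path of $G_M(\tau)$, possibly empty, leads to it from a source. Equivalently, it is a source or has an edge from an earlier marked event. We must show that $m_M$ holds at line 9 iff $s_t$ is marked.

The events of $\mathit{init}$ are unmarked. We prove the following by induction along the run:

1. The bit $m_M$ of a process is true iff its latest event exists and is marked.
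2. $x\in\mathit{Wr}_M$ iff the latest commit that writes $x$ is marked.
3. $x\in\mathit{Rd}_M$ iff some marked `start` step so far has read $x$.
4. $\mathit{hit}_M$ is true iff some probe so far has copied the write of a marked commit.

All four hold initially. A mark passes to all later events of the same process, by rows 1 and 2 of the table. If $M\ne\mathrm{CC}$, it also passes from a commit that writes $x$ to all later such commits, by row 3. In both situations, some event so far is marked iff the latest one is.

*Probes.* Line 11 maintains item 4, by item 2.

*Start events, including $s_t$.* The earlier events with an edge to $s_v$ are:

- $c_{\mathit{init}}$ and the earlier commits of the same process;
- the commits from which $v$ reads;
- if $M=\mathrm{SI}$, the earlier commits that write a variable of $W(v)$.

The three disjuncts of line 2 test these three groups for a mark. For $v=t$, line 8 does the same, using item 4 for the second group. This maintains item 1, and line 3 maintains item 3.

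*Commit steps.* The earlier events with an edge to $c_v$ are $s_v$ and, if $M\ne\mathrm{CC}$, the following:

- the earlier commits that write a variable of $W(v)$;
- by (1), the earlier starts that read a variable of $W(v)$.

Line 5 tests whether one of these events is marked or $c_v$ is a source. This maintains item 1, and line 6 maintains item 2.

Item 1, applied after line 8, proves the lemma. ∎

## B Proofs for Section 5

**Proof of Theorem 2.** (a) When $\mathsf{CO}=\mathsf{ARB}$, axioms (A1) and (A2′) say that this total order contains all four dependency relations. So a trace is serializable iff it has no dependency cycle.

Split a trace $\tau$ of $P$ into a trace $\tau_\clubsuit$ of $P_\clubsuit$, and name the two halves of each $u$ by $s_u$ and $c_u$. The transaction $\mathit{init}$ is kept whole and named $c_{\mathit{init}}$; the event $s_{\mathit{init}}$ has no incoming edge and can be ignored.

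Splitting preserves the acyclicity of $\mathsf{PO}\cup\mathsf{WR}\cup\mathsf{WW}$, since a cycle would project to a cycle of $\tau$. Merging preserves it too, since each such dependency from $u$ to $v$ comes from a path from $c_u$ to $c_v$. Thus the traces $\tau_\clubsuit$ are exactly the traces of $P_\clubsuit$ in which every read half has its write half.

In $\tau_\clubsuit$, the relation $\mathsf{PO}\cup\mathsf{WR}$ has the same transitive closure as $G_{\mathrm{CC}}(\tau)$. The $\mathsf{RW}$ pairs of $\tau_\clubsuit$ are the pairs $(s_u,c_v)$ with $u\ \mathsf{RW}\ v$, and possibly some pairs $(s_u,c_u)$. The latter give no CC-witness, because $G_{\mathrm{CC}}(\tau)$ is acyclic. By Lemma 1(a), $\tau$ is CC-consistent iff $\tau_\clubsuit$ is.

The union of all four relations of $\tau_\clubsuit$ has the same transitive closure as $G_{\mathrm{PC}}(\tau)$. By Lemma 1(b), $\tau$ is PC-consistent iff $\tau_\clubsuit$ is serializable.

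It remains to consider a violation of $P_\clubsuit$ that lacks some write halves. By hypothesis we can add them, and we place them last in $\mathsf{WW}$, in one fixed order. They read nothing and have no successor in $\mathsf{PO}\cup\mathsf{WR}$, so they create no CC-witness. They also destroy no cycle. The result is a violation of the form $\tau_\clubsuit$.

(b) In $G_{\mathrm{SI}}(\tau)$, an $\mathsf{RW}$ edge goes from a start to a commit, and every edge leaving a commit comes from $\mathsf{PO}$, $\mathsf{WR}$, or $\mathsf{WW}$. So a cycle of this graph projects to a dependency cycle without two consecutive $\mathsf{RW}$ edges.

Conversely, given such a dependency cycle, draw its $\mathsf{RW}$ edges from start to commit and its other edges from commit to start. Insert $s_v\to c_v$ wherever two edges other than $\mathsf{RW}$ meet at $v$. This gives a closed walk in $G_{\mathrm{SI}}(\tau)$. The claim now follows from Lemma 1(b). ∎
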